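# MATROID $k$-PARITY: THE PRICE OF IMPROVING ON LOCAL SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many oracle queries are needed to approximate unweighted matroid $k$-parity with $n$ hyperedges. For all fixed $k\ge2$ and $s\ge1$, every ratio below $(k+s-1)/s$ requires $\Omega(n^{s+1})$ independence queries, even when the optimum is bounded. On instances of bounded optimum, the greedy ratio $k$ is therefore exactly optimal below quadratic query complexity, and the ratio $(k+1)/2$ of local search with moves of size two is exactly optimal below cubic query complexity. For every $\epsilon>0$ and all sufficiently large $k$, we show that ratio $(1/4-\epsilon)k$ requires $2^{n^c}$ queries, with $c=c(k)>0$, already for the intersection of $k$ matroids. Previously, polynomially many queries had been ruled out at this threshold. For three matroids, some fixed ratio greater than one requires $2^{\Omega(n)}$ queries. Both exponential bounds also hold for two-party communication. All bounds are unconditional and allow randomization.

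**Key words.** matroid parity, matroid intersection, local search, query complexity, communication complexity.

**AMS subject classifications.** 68Q17, 68W25, 05B35.

## 1. Introduction

An instance of *matroid $k$-parity* is a matroid whose ground set is partitioned into $n$ hyperedges of size $k$. A collection of hyperedges is feasible if its union is independent, and we seek a largest feasible collection. The greedy algorithm has ratio $k$. Lee, Sviridenko and Vondrák [18] proved that local search has ratio $k/2+\epsilon$, using only an independence oracle.

Each improvement in their guarantee is paid for with a larger neighborhood, and hence with more queries. We show that the first such payments are necessary for every algorithm. We also show that the price becomes exponential in a power of $n$ just below $k/4$.

An *$\alpha$-approximation* is a randomized algorithm that returns a feasible solution of size at least $\mathrm{OPT}/\alpha$ with probability at least $2/3$. We count queries in the worst case and place no limit on computation. Two special cases of matroid $k$-parity will appear (see [18] for the reductions):

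1. In *$k$-matroid intersection*, we seek a largest common independent set of $k$ matroids on the same $n$ items.
2. In the *$k$-matchoid problem*, there may be many matroids, but each item belongs to at most $k$ of them.

For intersection we also consider the *communication model*. The matroids are divided between Alice and Bob, who share random bits and exchange messages until one of them outputs a solution. They can simulate a query algorithm by having the owner of each matroid announce the answers. A communication bound thus applies to every oracle that answers questions about one matroid at a time, such as rank, closure or optimization, after division by the length of an answer.

**Literature overview.** Exact solution requires exponentially many queries for matroid 2-parity [13, 19] and for 3-matroid intersection [5]. These constructions separate two consecutive values of the optimum. For $k=2$, they imply that ratios below $(s+1)/s$ require $\Omega(n^{s+1})$ queries (see [10] and [9, Theorem 1.9]).

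The ratio $k/2+\epsilon$ was first obtained for set packing [11], where it was later improved to $(k+1)/3+\epsilon$ [2]. Hardness linear in $k$, under a complexity assumption, is due to Lee, Svensson and Thiery [17].

The closest work is by Hajiaghayi and Mittal [9]. For large $k$, they achieve ratio $(1/4+\epsilon)k$ for matroid $k$-parity in polynomial time, with a degree depending on $\epsilon$. For $k$-matchoids they achieve $(1/4+o(1))k$ in time linear in the input length, for fixed $k$ and in a dynamic oracle model. They also prove that the constant $1/4$ is optimal. In particular, their Theorem 1.7 states that polynomially many independence queries cannot give ratio $k/(4+\epsilon)$ for $k$-matroid intersection with large $k$. That statement leaves open quasi-polynomial algorithms, subexponential algorithms and stronger oracles.

**Our Results.** We prove the following bounds. The exponential ones hold for infinitely many $n$, and also in the communication model.

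| Problem | Ratio | Queries needed |
|---|---|---|
| $k$-parity, $k\ge2$ | below $k$ | $\Omega(n^2)$ |
| $k$-parity, $k\ge2$ | below $(k+1)/2$ | $\Omega(n^3)$ |
| $k$-parity, $k\ge2$, $s\ge1$ | below $(k+s-1)/s$ | $\Omega(n^{s+1})$ |
| $k$ matroids, $k\ge k_0(\epsilon)$ | $(1/4-\epsilon)k$ | $2^{n^c}$, $c=(\log k)^{-11}$ |
| three matroids | $1+\epsilon_0$, for some $\epsilon_0>0$ | $2^{\Omega(n)}$ |

For bounded optimum, the first two thresholds are attained by local search with moves of size one and two. The polynomial bounds also separate $k$-parity from $k$-matchoids. For large $k$, a ratio near $k/4$ takes linear time for matchoids, but $\Omega(n^4)$ queries for $k$-parity.

The fourth row strengthens the oracle bound of [9] from superpolynomial to $2^{n^c}$, and from queries to communication, while keeping the optimal constant. The last row shows that the PTAS for $k=2$ has no analogue for three matroids, even with $2^{o(n)}$ queries.

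The outline behind the constant $1/4$ comes from [16, 20, 9]. One builds a constraint graph of degree $d$ in which little more than a spanning forest can be satisfied, and encodes it by about $2d$ partition matroids. Our contribution is to build such a graph around exponentially many candidate solutions, each of which can be switched off separately. The candidates are the words of a locally testable code [3, 21], and the switches are matroids of the type introduced by Balcan and Harvey [1].

In §2 we prove the polynomial bounds. In §3 we introduce the codes and switches and treat three matroids. In §4 we prove the exponential bound at $k/4$.

## 2. Polynomial lower bounds for matroid $k$-parity

**Theorem 2.1.** *Fix $k\ge2$, $s\ge1$ and $\alpha<(k+s-1)/s$. Every $\alpha$-approximation for matroid $k$-parity makes $\Omega(n^{s+1})$ independence queries, even on instances with $\mathrm{OPT}\le k+s-1$.*

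Let $E$ be a set of size $n$, and put $m=k+s-1$ and $z_+=\max(z,0)$. For integers $0\le x\le m$ and $y\ge0$, define

$$
\nu(x,y)=\begin{cases}(x+y-s)_+ & \text{if } x\le s,\\ (x-s+1)y & \text{if } x\ge s.\end{cases}
$$

The two formulas agree at $x=s$. For $B\subseteq E$ with $|B|=m$, let

$$
\begin{aligned}
f_0(S)&=\min\{km,\ k|S|-(|S|-s)_+\},\\
f_B(S)&=\min\{km,\ k|S|-\nu(|S\cap B|,|S\setminus B|)\}.
\end{aligned}
$$

These functions agree whenever $|S\cap B|\le s$. The theorem rests on the following fact.

**Lemma 2.2.** *The functions $f_0$ and $f_B$ are monotone and submodular.*

*Proof of Theorem 2.1.* A monotone submodular integer function $f$ with $f(\emptyset)=0$ defines a matroid on $E\times[k]$, in which $I$ is independent if $|I\cap(S\times[k])|\le f(S)$ for all $S\subseteq E$ (see [22, Chapter 44]). Take the sets $\{e\}\times[k]$ as hyperedges. Let $\mathcal M_0$ and $\mathcal M_B$ be the instances given by $f_0$ and $f_B$. The optimum of $\mathcal M_0$ is $s$. The optimum of $\mathcal M_B$ is $m$, because $\nu(x,0)=0$.

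A set of more than $km$ elements is dependent in both matroids. Any other set meets at most $km$ hyperedges, and it has the same status in both unless $s+1$ of these belong to $B$. For uniformly random $B$, a fixed query therefore distinguishes the matroids with probability at most

$$p=\binom{km}{s+1}\Big(\frac mn\Big)^{s+1}.$$

Fix the random bits of an algorithm with $Q$ queries, run it on $\mathcal M_0$, and count its output as one more query. With probability at least $1-(Q+1)p$, all answers are the same for $\mathcal M_B$. The output on $\mathcal M_B$ is then infeasible or has size at most $s<m/\alpha$. Averaging over the random bits gives $(Q+1)p\ge2/3$. □

*Proof of Lemma 2.2.* The function $f_0$ is a nondecreasing concave function of $|S|$. For $f_B$, write $[\cdot]$ for an indicator and compute

$$
\nu(x,y+1)-\nu(x,y)=\begin{cases}[x+y\ge s]&x\le s,\\x-s+1&x\ge s,\end{cases}
$$

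$$
\nu(x+1,y)-\nu(x,y)=\begin{cases}[x+y\ge s]&x<s,\\y&x\ge s.\end{cases}
$$

Both increments are nondecreasing in $x$ and $y$. Hence $g=k(x+y)-\nu(x,y)$, viewed as a set function, is submodular.

An increment of $g$ is negative only when $x$ increases from a point with $x\ge s$ and $y>k$. For $x\ge s$ we have

$$km-g=(m-x)(k-y),$$

so $g\ge km$ both before and after such a step. Thus $f_B=\min(km,g)$ is monotone.

Now let $S\subseteq S'$ and $e\notin S'$. If $f_B(S')=km$, the increment of $f_B$ at $S'$ is zero, while that at $S$ is nonnegative. Otherwise $g(S)\le g(S')<km$. The increment at $S$ is then $\min\{g(S+e)-g(S),\,km-g(S)\}$, and neither term increases when $S$ is replaced by $S'$. □

For $s=1$, the threshold in Theorem 2.1 is the greedy ratio. For $s=2$, it is attained by the moves of size two from [18]. The case $k=2$ is due to Fujito [7], and the following argument is implicit in [18, §5].

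**Proposition 2.3.** *Suppose a feasible solution $A$ cannot be improved by adding one hyperedge, or by removing one and adding two. Then $\mathrm{OPT}\le\frac{k+1}{2}|A|$.*

*Proof.* Let $B$ be optimal, and write $V(\cdot)$ for the union of a collection. After contracting $V(A\cap B)$, we may assume that $A$ and $B$ are disjoint. Extend $V(A)$ to an independent set $V(A)\cup(V(B)\setminus Z)$, where $Z\subseteq V(B)$ and $|Z|=k|A|$. Every hyperedge of $B$ meets $Z$. Let $Z_1$ consist of the elements of $Z$ whose hyperedges meet $Z$ only once. Then $2|B|-|Z_1|\le k|A|$.

Contract $V(B)\setminus Z$. Extend $Z_1$ by elements of $V(A)$ to an independent set of size $k|A|$, leaving out $|Z_1|$ elements of $V(A)$. If $|Z_1|>|A|$, two of these lie in one hyperedge $a$. Then $V(A-a)$ can be extended by two elements of $Z_1$, and their hyperedges can replace $a$. So $|Z_1|\le|A|$. □

Local search finds such a solution with $O((\mathrm{OPT}+1)^2n^2)$ queries.

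**Corollary 2.4.** *Fix $k\ge2$ and $r\ge k+1$. On instances with $\mathrm{OPT}\le r$, the query complexity of $\alpha$-approximating matroid $k$-parity is $O(n)$ for $\alpha\ge k$, is $\Theta(n^2)$ for $(k+1)/2\le\alpha<k$, and is $\Omega(n^3)$ for $\alpha<(k+1)/2$.*

## 3. Three matroids

**Theorem 3.1.** *There is $\epsilon_0>0$ such that, for infinitely many $n$, a $(1+\epsilon_0)$-approximation for 3-matroid intersection requires $2^{\Omega(n)}$ bits of communication, and hence $2^{\Omega(n)}$ independence queries.*

We use two published results, here and in §4.

**Set disjointness [14].** If Alice and Bob hold subsets $\mathcal A,\mathcal B$ of a set $\mathcal C$, deciding whether they intersect with success probability $2/3$ requires $\Omega(|\mathcal C|)$ bits.

**Locally testable codes [3, 21].** There are constants $q\in\mathbb N$ and $\rho,\Delta,\kappa\in(0,1)$ such that, for infinitely many $N$, some family $\mathcal H$ of nonempty parity checks defines a code $\mathcal C\subseteq\mathbb F_2^N$ with the following properties.

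- $|\mathcal C|\ge2^{\rho N}$, and distinct codewords differ in at least $\Delta N$ coordinates.
- Each check has at most $q$ coordinates. Each coordinate lies in at least one and at most $q$ checks.
- A word violating $j$ checks is within distance $j/\kappa$ of a codeword.

The next lemma is a form of the construction in [1].

**Lemma 3.2.** *Let $B_\sigma$, $\sigma\in\mathcal C$, be $m$-element subsets of a finite set, any two sharing at most $\lambda$ elements, where $1\le\lambda\le m$. For every $\mathcal A\subseteq\mathcal C$ there is a matroid $\mathcal N(\mathcal A)$ on this set in which $B_\sigma$ is independent for $\sigma\in\mathcal A$, and has rank at most*

$$\min\{\lceil(m+\lambda)/2\rceil,\ 4\sqrt{\lambda m}\}$$

*for $\sigma\notin\mathcal A$.*

*Proof.* Round $\lambda$ down to an integer. For the first bound take $\tau=1$ and $b=\lceil(m+\lambda)/2\rceil$. For the second take $\tau=\lceil\sqrt{m/\lambda}\rceil$ and $b=2\lambda\tau\le4\sqrt{\lambda m}$. In either case, $\gamma(j)=bj-\lambda\binom j2$ satisfies $\gamma(j)\ge\lambda j$ for $j\le\tau$, and $\gamma(j)\ge m$ for $\tau<j\le2\tau$.

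Write $B(J)=\bigcup_{\sigma\in J}B_\sigma$, and define

$$r(S)=\min\Big\{m,\ \min_{J\subseteq\mathcal C\setminus\mathcal A,\ |J|\le\tau}\big(|S\setminus B(J)|+\gamma(|J|)\big)\Big\}.$$

Allowing $|J|\le2\tau$ would not change $r$. The function is monotone and integral, with $0\le r(S)\le|S|$.

The submodular inequality for $S,S'$ is immediate if $r(S)=m$ or $r(S')=m$. Otherwise, let $J,J'$ attain the two minima and put $z=\lambda|J\setminus J'||J'\setminus J|$. At most $z$ elements of $B(J)\cap B(J')$ lie outside $B(J\cap J')$. Counting element by element gives

$$|S\setminus B(J)|+|S'\setminus B(J')|\ge|(S\cup S')\setminus B(J\cup J')|+|(S\cap S')\setminus B(J\cap J')|-z.$$

Also $\gamma(|J|)+\gamma(|J'|)=\gamma(|J\cup J'|)+\gamma(|J\cap J'|)+z$. Adding these proves submodularity, so $r$ is a matroid rank function.

For $\sigma\notin\mathcal A$, the choice $J=\{\sigma\}$ gives $r(B_\sigma)\le b$. For $\sigma\in\mathcal A$, every $J$ gives at least $m-\lambda|J|+\gamma(|J|)\ge m$. □

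*Proof of Theorem 3.1.* Let $L=q2^q+2$. For each coordinate $v$, take a cycle of length $2L$ with perfect matchings $P_{v,0}$ and $P_{v,1}$. The items are the $n=2LN$ edges. Color the vertices of each cycle $1,3,1,2,1,2,\dots,1,2$. We define $\mathcal M_1,\mathcal M_2,\mathcal M_3$ as direct sums. The two edges at a vertex of color $i$ form a rank-one summand of $\mathcal M_i$. Each edge is still unused in exactly one matroid.

Apply Lemma 3.2 on $[N]\times\mathbb F_2$, with $B_\sigma=\{(v,\sigma_v):v\in[N]\}$ and $\lambda=(1-\Delta)N$. Add the following summands.

- Add $\mathcal N(\mathcal B)$ to $\mathcal M_2$, representing $(v,z)$ by the edge of $P_{v,z}$ at the vertex of color 3.
- Add $\mathcal N(\mathcal A)$ to $\mathcal M_3$, representing $(v,z)$ by another edge of $P_{v,z}$.
- For each check and each assignment $z$ to its coordinates that violates it, choose a fresh edge of $P_{v,z_v}$ for every coordinate $v$ of the check. Make these edges a circuit of $\mathcal M_3$.

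Edges left unused in $\mathcal M_3$ are coloops. Bob holds $\mathcal M_2$, and Alice holds the other two matroids.

If $\sigma\in\mathcal A\cap\mathcal B$, then $\bigcup_vP_{v,\sigma_v}$ is feasible and has size $LN$.

Suppose instead that $\mathcal A\cap\mathcal B=\emptyset$, and that some feasible set has size at least $(L-\beta)N$, where $\beta=\Delta/(4+4q/\kappa)$. It matches all but $\beta N$ cycles perfectly. Read a word from these cycles, filling in the other coordinates arbitrarily. Each violated check contains one of the other coordinates, so the word is within distance $q\beta N/\kappa$ of a codeword $\sigma$. The feasible set thus contains at least $(1-\Delta/4)N$ elements of each copy of $B_\sigma$. One copy has rank at most $\lceil(1-\Delta/2)N\rceil$, a contradiction for large $N$.

A $(1+\beta/L)$-approximation therefore decides disjointness on $\mathcal C$. □

## 4. An exponential lower bound at $k/4$

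**Theorem 4.1.** *For every $\epsilon\in(0,1/4)$ there is $k_0$ such that the following holds for all $k\ge k_0$ and infinitely many $n$. A $(1/4-\epsilon)k$-approximation for $k$-matroid intersection requires at least $2^{n^c}$ bits of communication, and hence at least $2^{n^c}$ independence queries, where $c=(\log k)^{-11}$.*

We first design a test that is passed with noticeable probability only by strategies that sometimes quote a codeword. We then run many copies of this test on a $d$-regular graph. Each edge tests a few copies and passes on the answers in all the others. Any subgraph noticeably denser than a forest is forced to face the test in some copy. Finally, we encode the graph by matroids.

### 4.1. A test for the code

Write each check as a $q$-tuple of coordinates, repeating coordinates if necessary. For a word $g$, let $g(c)\in\mathbb F_2^q$ be its restriction to the check $c$. The properties in §3 imply:

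- **(C1)** Distinct codewords have different restrictions to at least a $\Delta/q^2$ fraction of the checks.
- **(C2)** If $g$ violates a $\beta$ fraction of the checks, some codeword has the same restriction as $g$ to all but a $q\beta/\kappa$ fraction of them.

Given $\delta\in(0,1/4)$, let $u$ be the least integer with $(1-\Delta/q^2)^u\le\delta^2/16$. Put

$$C=3q(1+q/\kappa),\qquad \eta=(4Cu)^{-2},\qquad h=\lceil3\ln(1/\delta)/\eta\rceil,\qquad t=12hu.$$

Divide the positions $1,\dots,t$ into $12h$ *segments* of length $u$.

A *question* is a tuple $x=(c_1,\dots,c_t)\in X=\mathcal H^t$. An *answer* to it is a tuple $(a_1,\dots,a_t)$, where $a_i$ is the restriction to $c_i$ of some word satisfying $c_i$. A codeword $\sigma$ gives the answer $\sigma(x)=(\sigma(c_i))_i$. A *strategy* responds to each question at random, either with an answer or by abstaining.

**Definition 4.2.** *A strategy is* evasive *if the following holds for every codeword $\sigma$, every segment, and every choice of the checks outside that segment. When the checks inside are uniformly random, the strategy gives an answer that agrees with $\sigma(x)$ on the whole segment with probability at most $\delta$.*

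The test chooses a uniform question, a random sequence of $h$ distinct positions, and a random entry of the check at each of them. This determines coordinates $v_1,\dots,v_h$. It then repeats the whole choice independently, conditioned on obtaining the same sequence $v_1,\dots,v_h$. The two questions go to two strategies. The test accepts if both answer, and their bits at the $h$ chosen entries agree.

**Lemma 4.3.** *If the first strategy is evasive, the test accepts with probability at most $2\sqrt\delta$.*

The proof uses the conditioning method from the analysis of direct product tests [6, 4, 12].

*Proof.* Ask the first strategy a random question, and choose $j+m$ distinct random positions. At each of the first $j$, choose a random entry. The *view* lists the $j$ coordinates at these entries and the checks at the other $m$ positions. It does not list the positions. The *reply* lists the $j$ answered bits, and is undefined on abstention.

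For a pair $\omega$ consisting of a view and a string $w\in\mathbb F_2^j$, let $\mu_\omega$ be the probability of the view. Let $\alpha_\omega$ be the probability of reply $w$ given the view. Set

$$p(j,m)=\sum_\omega\mu_\omega\alpha_\omega^2.$$

By Cauchy–Schwarz, the test accepts with probability at most $\sqrt{p(h,0)}$. Suppose for a contradiction that $p(h,0)>4\delta$.

*Adding one position.* Choose one further random position, with check $c$ and answer $a$, and a random entry of $c$, with coordinate $v$. The check $c$ is uniform and independent of the view. Let $\alpha_\omega(c)$ be the probability of reply $w$ given the view and $c$. Let $\alpha_\omega(v,z)$ be the probability of reply $w$ together with bit $z$ at the new entry, given the view and $v$. Put

$$R_\omega=\operatorname{Var}_c\alpha_\omega(c),\qquad R'_\omega=2\,\mathbb E_v[\alpha_\omega(v,0)\alpha_\omega(v,1)].$$

We have $\mathbb E_c\alpha_\omega(c)=\alpha_\omega$ and $\mathbb E[\alpha_\omega(c)\mid v]=\alpha_\omega(v,0)+\alpha_\omega(v,1)$. With Jensen's inequality, this gives

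$$
\begin{aligned}
p(j,m+1)-p(j,m)&=\sum_\omega\mu_\omega R_\omega,\\
p(j,m+1)-p(j+1,m)&\ge\sum_\omega\mu_\omega R'_\omega.
\end{aligned}\tag{4.1}
$$

Both differences are nonnegative. Hence $4\delta<p(j,m)\le1$ whenever $0\le j\le h\le m\le2h$.

*Choosing a view.* Sum the quantity

$$2\ln p(j,m+1)-\ln p(j,m)-\ln p(j+1,m)$$

over $0\le j<h$ and $h\le m<2h$. The sum telescopes to at most $3h\ln(1/\delta)$, so some term is at most $\eta$. Fix this $j$ and $m$. By (4.1) and the inequality $1-z\le-\ln z$,

$$\sum_\omega\mu_\omega(R_\omega+R'_\omega)\le\eta\,p(j,m+1)\le2\eta\,p(j,m).$$

Since $\sum_\omega\mu_\omega\alpha_\omega\le1$, the pairs with $\alpha_\omega\le2\delta$ contribute less than half of $p(j,m)$. So some $\omega$ with $\mu_\omega>0$ satisfies

$$\alpha_\omega>2\delta,\qquad R_\omega+R'_\omega\le4\eta\alpha_\omega^2.$$

*Finding a codeword.* Condition on the view and reply of this $\omega$. The check $c$ now has density $\alpha_\omega(c)/\alpha_\omega$, so its total variation distance from uniform is at most $\sqrt\eta$. Let $g_v$ be a bit $z$ maximizing $\alpha_\omega(v,z)$. The new bit differs from $g_v$ with probability

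$$\frac{\mathbb E_v\min_z\alpha_\omega(v,z)}{\alpha_\omega}\le\frac{\sqrt{R'_\omega/2}}{\alpha_\omega}\le\sqrt{2\eta}.$$

Thus $a\ne g(c)$ with probability at most $q\sqrt{2\eta}$. Since $a$ satisfies $c$, the word $g$ violates at most a $3q\sqrt\eta$ fraction of all checks. By (C2), there is a codeword $\sigma$ such that $a\ne\sigma(c)$ with probability at most $C\sqrt\eta=1/(4u)$.

The further position is uniform among the positions not used by the view. So the expected number of unused positions where the answer differs from $\sigma(x)$ is at most $t/(4u)=3h$. Fewer than $3h$ positions are used. Hence one of the $12h$ segments has the following property with probability at least $1/2$: it contains no used position, and the answer agrees with $\sigma(x)$ on it.

Conditioned on the view alone, this event has probability at least $\alpha_\omega/2>\delta$. Now condition also on the used positions and entries, and on all checks outside the segment. If the used positions avoid the segment, the checks inside remain uniform. Evasiveness then bounds the probability by $\delta$, a contradiction. □

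We represent the test by a $D$-regular bipartite multigraph $\Gamma$ on two copies of $X$, so that one run of the test is a uniformly random edge. We can take $D=O(N^t)$ for fixed $t$. Indeed, the number of choices producing $v_1,\dots,v_h$ is $\frac{t!}{(t-h)!}|\mathcal H|^{t-h}\prod_j n(v_j)$, where $n(v)\le q^2$ counts the occurrences of $v$ in checks. So all probabilities given the first question have a common denominator of size $O(N^t)$.

### 4.2. Subgraphs denser than a forest

Let $d$ be large in terms of $\epsilon$. Choose a prime $P\in[\log d,2\log d]$, and set

$$T=P^2,\qquad \delta=d^{-100P/\epsilon},\qquad r=\lceil24/\epsilon\rceil,\qquad\theta=4^{-2r-3}.$$

With this $\delta$, the parameters of §4.1 satisfy $u=O(\log^2d)$, $h=O(\log^6d)$ and $t=O(\log^8d)$. The constants depend only on $\epsilon$.

Let $K$ be a $d$-regular bipartite graph of girth greater than $\max(tq,2r+2)$. Call two distinct edges of a graph *near* if they lie on a common path with at most $2r+2$ edges. The $T$ points of $\mathbb F_P^2$ are called *slots*.

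We give each edge $f$ of $K$ a set $I_f$ of $P$ slots, so that near edges share at most $\theta P$ slots. To do so, greedily assign polynomials of degree at most $\theta P$ to the edges, giving distinct polynomials to near edges. Let $I_f$ be the graph of the polynomial of $f$. This is possible because an edge is near fewer than $d^{2r+3}<P^{\theta P}$ others.

A *lift* of $K$ is a graph $G$ with a homomorphism to $K$ that is bijective on the edges at each vertex. The image of an edge is its *type*. An edge of type $f$ is an *$i$-edge* if $i\in I_f$. For a subgraph $H$, let $H_i$ be obtained by deleting its $i$-edges. An $i$-edge of $H$ is *$i$-firm* if each of its ends lies in a component of $H_i$ that contains a cycle.

**Lemma 4.4.** *Let $G$ be a lift of $K$ with $W$ vertices, and let $H\subseteq G$ have between $(1+2\epsilon)W$ and $2W$ edges. For some slot $i$, at least $\epsilon W/(6P)$ edges of $H$ are $i$-firm.*

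*Proof.* The *excess* of a graph is its number of edges minus its number of vertices, or $\sum_v(\deg v-2)/2$. Repeatedly delete vertices of degree at most one from $H$. The excess stays at least $2\epsilon W$. Next, split each vertex of degree $a\ge6$ into $\lfloor a/3\rfloor$ vertices of degrees between 3 and 5. The resulting graph has excess at least $2\epsilon W/3$ and at most $2W$ vertices.

In this graph, choose an induced subgraph $H'$ maximizing $|E(H')|-(1+\epsilon/6)|V(H')|$. It has $m'\ge\epsilon W/3$ edges. By maximality,

$$\text{every }U\subseteq V(H')\text{ meets at least }(1+\epsilon/6)|U|\text{ edges of }H'.\tag{4.2}$$

In particular, all degrees in $H'$ lie between 2 and 5.

A nonbacktracking walk of length at most $2r+2$ in $H'$ maps to a path in $K$. So the walk is itself a path, and near edges of $H'$ have near types. Call an $i$-edge *$i$-crowded* if it is near another $i$-edge in $H'$. Each edge is near at most $4^{2r+2}$ others, and is therefore crowded in at most $P/4$ of its slots.

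Fix $i$. Let $x_i$ be the number of $i$-edges of $H'$, and let $U$ be the vertex set of the tree components of $H'_i$. At most $|U|$ edges of $H'_i$ meet $U$, so (4.2) gives $|U|\le6x_i/\epsilon$.

Consider an $i$-edge that is not $i$-crowded and has an end in $U$. Extend it beyond this end by a path of $r$ further edges. That path contains no $i$-edge, so it lies in $U$. The paths of two such edges are disjoint, since otherwise the edges would be near. Hence there are at most $|U|/r\le x_i/4$ such edges.

As $\sum_ix_i=Pm'$, at least $Pm'/2$ pairs $(e,i)$ remain in which $e$ is $i$-firm in $H'$. Some slot occurs in at least $m'/(2P)$ of them. Undoing the splits turns cycles into closed trails, so these edges are also $i$-firm in $H$. □

### 4.3. The constraint graph

We now build a random lift $G$ of $K$. Put $M=D^P$. For each vertex $a$ of $K$ and each $\mathbf x\in X^T$, create a *cloud* $(a,\mathbf x)$ of $M$ vertices. Let $W$ be the total number of vertices.

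For an edge $f=aa'$ of $K$, an edge of type $f$ is a tuple $e=(e_i)$ indexed by the slots. For $i\in I_f$, the entry $e_i$ is an edge $x_ix_i'$ of $\Gamma$. For $i\notin I_f$, it is a single question $x_i=x'_i$. The edge runs between the clouds $(a,\mathbf x)$ and $(a',\mathbf x')$. Exactly $M$ edges of type $f$ arrive at each such cloud. Attach them to its vertices by a uniformly random bijection, independently for each cloud and type.

A *label* for a vertex in cloud $(a,\mathbf x)$ consists of an answer to $x_i$ for every slot $i$. Labels at the ends of $e$ *satisfy* it if their answers pass the test $e_i$ for $i\in I_f$, and are equal for $i\notin I_f$. Leaving most questions unchanged in this way is an idea from smooth parallel repetition [15]. For any codeword $\sigma$, the labels $(\sigma(x_i))_i$ satisfy all $dW/2$ edges.

For each slot $i$ and segment $J$, partition the edges into *$(i,J)$-zones*. Two edges are in the same zone if they have the same type, and their left clouds agree outside segment $J$ of slot $i$. Each zone has $m_0=M|\mathcal H|^u$ edges.

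A labeled subgraph is *evasive* if the following holds for every $i$, $J$, $(i,J)$-zone and codeword $\sigma$. At most $\delta m_0$ of its edges in that zone have a left label agreeing with $\sigma$ on segment $J$ of slot $i$.

**Lemma 4.5.** *For some choice of the bijections, every evasive labeled subgraph whose edges are all satisfied has fewer than $(1+2\epsilon)W$ edges.*

*Proof.* A *port* is a vertex together with one of its $d$ edge types. Fix a slot $i$, and condition on the bijections of all types $f$ with $i\notin I_f$. An *$i$-pattern* is obtained as follows.

1. Choose at most $2W$ edges that are not $i$-edges.
2. Give one answer in slot $i$ to each of their components that contains a cycle. The question $x_i$ is constant on such a component.
3. Choose at most $4W$ ports in these components, of types $f$ with $i\in I_f$.

The pattern consists of these ports with their answers. Every cycle has more than $tq$ vertices, and an answer has $tq$ bits. So the number of patterns is at most

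$$(3d/4)^{2W}\cdot2^W\cdot(3d/4)^{4W}\le d^{6W}.$$

A left port determines its zone independently of the bijections. Call a pattern evasive if, for each $J$ and $\sigma$, every $(i,J)$-zone has at most $\delta m_0$ chosen left ports whose answers agree with $\sigma$ on $J$.

Fix an evasive pattern. An $i$-edge $e$ *passes* if both its ports are chosen and their answers pass $e_i$. Let $p_e$ be the probability of this event. Fix the type $f$ and all entries of $e$ except $e_i$. On either side, consider the strategy that picks a random vertex in the cloud determined by its question, and gives the answer at that vertex's port of type $f$. It abstains if the port is not chosen.

The average of $p_e$ over $e_i$ is the acceptance probability of these two strategies, and the left one is evasive. By Lemma 4.3,

$$\sum_ep_e\le2\sqrt\delta\cdot dW/2=\sqrt\delta\,dW.$$

A random bijection takes prescribed values at $a$ given points with probability at most $(M-a)!/M!\le(3/M)^a$. Hence any $j$ given edges all pass with probability at most $9^j\prod p_e$. For $j=\lceil\epsilon W/(6P)\rceil$, the probability that at least $j$ edges pass is therefore at most

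$$\frac{(9\sqrt\delta\,dW)^j}{j!}\le\Big(\frac{162Pd\sqrt\delta}{\epsilon}\Big)^j\le d^{-48Pj/\epsilon}\le d^{-8W}.$$

Since $Td^{6W}d^{-8W}<1$, we can fix all bijections so that, in every slot, every evasive pattern has fewer than $j$ passing edges.

Suppose now that an evasive subgraph $H$ has at least $(1+2\epsilon)W$ edges, all satisfied. Discard edges so that it has at most $2W$. Lemma 4.4 gives a slot $i$ with at least $j$ edges that are $i$-firm. The answer in slot $i$ is constant on each component of $H_i$. So the ports of these firm edges form an evasive $i$-pattern with at least $j$ passing edges, a contradiction. □

### 4.4. From labels to matroids

We need all chosen edges at a vertex to use the same label. The following lemma achieves this with about $d$ partition matroids for each side of $G$. It is a variant of [9, Lemma 10.7], proved here with the label length we need. The recursion is in the spirit of [8].

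**Lemma 4.6.** *Let $p$ be prime, $F=\mathbb F_{p^j}$ and $L=2^j$. There is a family of at most $p^j((p+1)^j+2^j)$ linear maps $A:F^L\to F^2$ such that, for every nonzero $z\in F^L$, the values $Az$ cover $F^2$.*

*Proof.* Let $b_1,\dots,b_j$ be a basis of $F$ over $\mathbb F_p$, and let $U_i$ be the span of its first $i$ members. We construct $(p+1)^i$ pairs $(\phi,\psi)$ of $F$-linear forms on $F^{2^i}$ with the following property. For every $z\ne0$ and $w\in U_i$, some pair has $\phi(z)\ne0$ and $\psi(z)=w\phi(z)$.

For $i=0$, take $(z,0)$. For the inductive step, write $z=(z',z'')$. Replace each pair $(\phi,\psi)$ by the $p$ pairs

$$\big(\phi(y),\ \psi(y)+c\phi(y)\big),\qquad y=z''-cz',\quad c\in\mathbb F_pb_{i+1},$$

and by the single pair

$$\big(\phi(z'),\ \psi(z')+\phi(z'')\big).$$

Consider the target $w+c$, with $w\in U_i$. If $z''\ne cz'$, a pair of the first kind works. Otherwise $z'\ne0$ and $\phi(z'')=c\phi(z')$, so a pair of the second kind works.

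To the pairs for $i=j$, add the $L$ maps $z\mapsto(0,z_l)$. Then take all scalar multiples. □

*Proof of Theorem 4.1.* Let $j=\lceil11\log_2\log_2k\rceil$. Let $p$ be the largest prime with $p^{2j}\le(1-\epsilon)k/2$, and put $d=p^{2j}$. For large $z$ there is a prime in $[z-z/\ln z,z]$, so $d\ge(1-2\epsilon)k/2$ for large $k$. Since $j/p\to0$, Lemma 4.6 gives $(1+o(1))d$ maps.

Take $G$ from Lemma 4.5. Its labels have $Ttq=O(\log^{10}k)$ bits, so we may regard them as vectors in $F^L$. At each vertex $v$, number the incident edges by a bijection $\xi_v$ onto $F^2$. The items are the triples $(e,\ell,\ell')$, where $\ell$ and $\ell'$ are left and right labels that satisfy the edge $e$.

*The partition matroids.* For each map $A$, classify the items by the pair $(v,\xi_v(e)-A\ell)$, where $v$ is the left end of $e$. Allow one item from each class. Do the same on the right side.

By Lemma 4.6, two items giving different labels to a vertex share a class in some matroid. Two items on different edges that give it the same label share no class at that vertex. Thus the common independent sets of these matroids are exactly the sets of satisfied edges with one label at each covered vertex.

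*The players' matroids.* Fix a slot $i$ and a segment $J$. For each $(i,J)$-zone $Z$, consider the ground set $Z\times\mathbb F_2^{uq}$. Let $B_\sigma$ consist of the pairs $(e,\sigma(x_i)|_J)$ with $e\in Z$, where $x_i$ is the left question of $e$ in slot $i$. These sets have size $m_0$. By (C1) and the choice of $u$, any two share at most $\lambda=\delta^2m_0/16$ elements. For large $N$ we have $\lambda\ge1$, so Lemma 3.2 applies, with rank bound $\delta m_0$.

Alice takes the direct sum of the matroids $\mathcal N(\mathcal A)$ over all zones. She transfers it to the items by mapping $(e,\ell,\ell')$ to $(e,\ell_i|_J)$, making items with the same image parallel. Bob does the same with $\mathcal B$. Over all $i$ and $J$, this gives $24hT=O(\log^8k)$ matroids. The total number of matroids is $(2+o(1))d\le k$, and we add free matroids to reach $k$.

*The gap.* If $\sigma\in\mathcal A\cap\mathcal B$, its labels give a feasible solution of size $dW/2$. If $\mathcal A\cap\mathcal B=\emptyset$, then in every zone each $B_\sigma$ has rank at most $\delta m_0$ for one of the players. Every feasible solution is then evasive, and has size less than $(1+2\epsilon)W$ by Lemma 4.5. Since

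$$\frac{d}{2(1+2\epsilon)}\ge\frac{1-2\epsilon}{1+2\epsilon}\cdot\frac k4\ge\Big(\frac14-\epsilon\Big)k,$$

a $(1/4-\epsilon)k$-approximation decides disjointness. It therefore uses $\Omega(2^{\rho N})$ bits.

*The size.* For fixed $k$,

$$n=O(W)=O(|\mathcal H|^{tT}D^P)=O(N^{2tT}).$$

As $tT=O(\log^{10}k)$, we have $n^c=O(\sqrt N)$ for $c=(\log k)^{-11}$ and large $k$. So the communication exceeds $2^{n^c}$ for every sufficiently long code in the family. □

## 5. Conclusion

On instances of bounded optimum, the first two levels of local search give exactly the best ratios available at their query exponents. We have not proved matching upper bounds for the later thresholds in Theorem 2.1. Their leading constants $1,\frac12,\frac13,\frac14$ reach the barrier of Theorem 4.1 at the fourth step, which suggests the following.

**Conjecture 1.** *For $s=3$ and $s=4$, matroid $k$-parity has a $(1/s+o(1))k$-approximation using $f(k,\mathrm{OPT})\,n^s$ independence queries, for some function $f$.*

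It also remains open whether ratio $(1/4-\epsilon)k$ requires $2^{\Omega(n)}$ queries. Our construction loses in the exponent because it takes products of questions.
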